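\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rmk}[lem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Dec}{\mathrm{Dec}}
\newcommand{\rnd}{\mathrm{round}}
\newcommand{\KL}{\mathrm{KL}}

\title{Optimal Sample Complexity of Learning Mixtures of\\ Sparse Linear Regressions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a \emph{mixture of sparse linear regressions}, each linear query is answered by a random one of $L$ unknown vectors in $\R^n$, with Gaussian noise of variance $\sigma^2$, and one wants a good $k$-sparse approximation of every vector. For constant $L$ and entries in $\epsilon\Z$, Krishnamurthy et al.~(NeurIPS 2019) achieved this with $O(k\log^3 n\exp((\sigma/\epsilon)^{2/3}))$ queries. We show that for non-adaptive light-tailed queries such as theirs, and failure probability $1/n$, the sample complexity is
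\[
\Theta\big(k\log(en/k)+(1+\sigma/\epsilon)^{2\rho_L}\log n\big),
\]
where $\rho_L\le L$ is the number of power sums needed to determine a multiset of $L$ integers. For arbitrary real vectors and additive error $\gamma$ it is $\Theta((1+\sigma/\gamma)^4k\log(en/k)+(1+\sigma/\gamma)^{2L}\log n)$. If only the signal-to-noise ratio is constrained, the dependence on the noise becomes quadratic and the dependence on $L$ is polynomial. The algorithms run in polynomial time and need no separation between the vectors. The main tools are an alignment procedure that tolerates errors and a polynomial filter that isolates the moments of one cluster of vectors.
\end{abstract}

\section{Introduction}

A mixture of linear regressions describes data in which each label comes from one of several linear functions, with no record of which one was used. When the functions are sparse and the learner chooses the inputs, the problem is compressed sensing of several signals whose measurements have been shuffled together. This version was posed by Yin et al.~\cite{yin}. For one signal, about $k\log(n/k)$ measurements are needed and the cost of noise is quadratic. We determine how these two costs change in a mixture.

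\paragraph{Formal Problem Statement.}
Let $L\ge2$ and let $\beta^1,\dots,\beta^L\in\R^n$ be unknown. They need not be sparse, distinct or bounded in norm. On a query $x\in\R^n$ an oracle returns
\[
y=\ip{x}{\beta^\ell}+\eta,
\]
where $\ell$ is uniform in $[L]$ and $\eta\sim\N(0,\sigma^2)$, both drawn afresh for each query. The values $L$ and $\sigma>0$ are known. Let $\beta_{(k)}$ be a best $k$-sparse approximation of $\beta$ and let $\tau_k(\beta)=\|\beta-\beta_{(k)}\|_2$. We want $L$ estimates that, after relabeling, satisfy
\begin{equation}\label{eq:goal}
\|\hat\beta^\ell-\beta^\ell\|_2\le C\,\tau_k(\beta^\ell)+\gamma\qquad\text{for all }\ell\in[L],
\end{equation}
with $C$ an absolute constant. In the \emph{grid problem}, $\beta^\ell\in\epsilon\Z^n$ and $\gamma=0$. In the \emph{real problem}, the vectors are arbitrary and $\gamma>0$ is given.

In the grid problem, \eqref{eq:goal} implies the $\ell_1/\ell_1$ guarantee considered in \cite{kmmp}. Indeed, apply \eqref{eq:goal} with sparsity $2k$ and put $b=\hat\beta_{(2k)}$. Then $\|b-\beta\|_2\le(2C+1)\tau_{2k}(\beta)\le(2C+1)\|\beta-\beta_{(k)}\|_1/\sqrt k$, and $\|b-\beta\|_1\le\sqrt{3k}\,\|b-\beta\|_2+\|\beta-\beta_{(k)}\|_1$.

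The size of the queries has to be limited, since scaling them up removes the noise. Krishnamurthy et al.~\cite{kmmp} measure it by
\[
\mathsf{SNR}=\max_i\min_\ell\ \E\ip{x_i}{\beta^\ell}^2/\sigma^2,
\]
where $x_i$ is the $i$th query. All our queries are \emph{isotropic}, meaning $\E x_ix_i^\top=I_n$, so $\mathsf{SNR}=1/\sigma^2$ for unit vectors. More generally, call a scheme \emph{$p$-bounded} if, for some constant $K$,
\begin{equation}\label{eq:bounded}
\E|\ip{x_i}{u}|^p\le K^p\qquad\text{for every $i$ and every unit vector $u$.}
\end{equation}
We call it \emph{light-tailed} if it is $2L$-bounded; here $K$ may depend on $L$. Gaussian queries, random sign queries and the queries used for the noisy case in \cite{kmmp} are light-tailed. Different queries may be correlated in any way. A scheme is \emph{non-adaptive} if all its queries are drawn before any response is seen.

\paragraph{Related Work.}
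The closest work is that of Krishnamurthy, Mazumdar, McGregor and Pal~\cite{kmmp}. For constant $L$ they solve the grid problem, with the $\ell_1/\ell_1$ guarantee and probability $1-2/n$, using
\begin{equation}\label{eq:old}
O\big(k\log^3n\,\exp((\sigma/\epsilon)^{2/3})\big)
\end{equation}
queries. Mazumdar and Pal~\cite{mp} then solved the real problem for $L=2$. If the two vectors are at distance $\Delta>2\gamma$, their bound is at least of order
\begin{equation}\label{eq:mp}
k\log n\log k\,\Big(1+\frac{\sigma^2}{\gamma^2}+\frac{\sigma^5}{\gamma^4\Delta}\Big).
\end{equation}
Gandikota, Mazumdar and Pal~\cite{gmp} allow any $L$ and have polynomial dependence on the noise, but they recover only supports and their dependence on $k$ is superlinear. We know of no earlier improvement of \eqref{eq:old} for $L\ge3$.

Much more is known when the inputs are Gaussian and cannot be chosen. With $N$ samples in dimension $d$, Chen, Yi and Caramanis~\cite{cyc} found the error rate $(d/N)^{1/4}$ for two regressions at high noise. Chen, Li and Song~\cite{cls} and, very recently, Cao, Qi and Wang~\cite{cqw} give algorithms for many regressions; the latter learn the joint law in polynomial time. These works do not exploit sparsity. For Gaussian location mixtures with bounded means, optimal rates are due to Wu and Yang~\cite{wy} in one dimension and to Doss et al.~\cite{dwyz} in high dimension. Hundrieser et al.~\cite{hmlm} showed that equal weights give the rate $N^{-1/(2L)}$ in fixed dimension.

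\paragraph{Our Results and Techniques.}
We treat two constraints on the queries. The second leads to our main result.

\emph{Bounded SNR:} For every $L$, the grid problem can be solved with
\[
L^{O(1)}\big(k\log(en/k)+(\sigma/\epsilon)^2\log n\log 2k\big)
\]
isotropic queries, and the real problem with $L^{O(1)}(1+\sigma/\gamma)^2k\log(en/k)$ (Theorem~\ref{thm:snr}). Up to the factors $L^{O(1)}$ and $\log2k$, a single vector already needs this many. We do not know whether the factor $\log 2k$ can be removed.

We first compress the vectors with a random matrix, as Bahmani and Romberg~\cite{br} do in phase retrieval. We then align responses by means of sum queries, an idea from \cite{kmmp,mp}. Those papers denoise every measurement and need every alignment they use to be correct, which costs logarithmic factors. We align the raw responses, allow a constant fraction of mistakes, and correct them by $\ell_1$ regression~\cite{ct}. This recovers the compressed vectors to within $L^{O(1)}\sigma$. To go below the noise level we concentrate the power in a few queries, which is known as flash signaling~\cite{verdu}. The definition of $\mathsf{SNR}$ permits this, but the resulting queries have heavy tails.

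\emph{Light-Tailed Queries:} Let $\rho_L$ be the least $r$ such that every multiset of $L$ integers is determined, among such multisets, by its power sums of orders $1,\dots,r$. For constant $L$ and failure probability $1/n$, we replace \eqref{eq:old} by
\[
\Theta\big(k\log(en/k)+(1+\sigma/\epsilon)^{2\rho_L}\log n\big).
\]
Thus the cost of the noise is polynomial, and it is added to the cost of sparsity instead of multiplying it. For the real problem we obtain $\Theta((1+\sigma/\gamma)^4k\log(en/k)+(1+\sigma/\gamma)^{2L}\log n)$. Theorems~\ref{thm:main} and~\ref{thm:lb} give the upper and lower bounds for every failure probability up to $1/8$, and Remark~\ref{rmk:two} improves \eqref{eq:mp} at every separation.

We have $2\le\rho_L\le L$, the upper bound by Newton's identities. Computing $\rho_L$ is the Prouhet--Tarry--Escott problem. It is known that $\rho_L=L$ for $L\le10$ and $L=12$, and that $\rho_L\ge\sqrt{2L}-1$ in general \cite[Chapter~11]{borwein}. A connection between that problem and mixtures with discrete parameters was noted in \cite{kmmp2}. Here it gives the exact exponent.

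For the upper bounds we group the coarse estimates into clusters and estimate the moments of each cluster. As in \cite{dwyz}, the second moments reduce the problem to at most $L$ dimensions, where higher moments are cheap. The difficulty is that the other clusters may be arbitrarily far away, so ordinary moments have unbounded variance. Fourier statistics~\cite{cls} and bounded weights on the label~\cite{cqw} control the variance, but they attach an unknown weight to each vector. We construct from the data a polynomial that corrects these weights to nearly $1$ on the cluster and nearly $0$ off it. Its error is linear in the sampling error, even though the weights themselves cannot be estimated that accurately.

\paragraph{Organization and Notation.}
Section~\ref{sec:snr} treats bounded SNR and Section~\ref{sec:light} treats light-tailed queries. The lower bounds and two lemmas are proved in the appendices. We write $\|\cdot\|$ for the Euclidean or operator norm and take $0<\delta\le1/8$. Put $m_s=s\log(en/s)$ for $s\le n$ and $m_s=n$ for $s>n$; note that $m_s\ge\log(en)$. Let $\rnd(v)$ be a nearest point of $\epsilon\Z^n$ to $v$. Then $\|\rnd(v)-\beta\|\le2\|v-\beta\|$ for all $\beta\in\epsilon\Z^n$. Running times treat standard numerical tasks (linear programming, eigenvectors, roots of polynomials) as polynomial-time primitives and may depend polynomially on the bit length of the data. We have not optimized their exponents.

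\section{Bounded SNR and any number of vectors}\label{sec:snr}

In this section $L$ is arbitrary and all implied constants are absolute.

\begin{thm}\label{thm:snr}
There are non-adaptive schemes with isotropic queries that achieve \eqref{eq:goal} with probability at least $1-1/n$ and use
\begin{enumerate}
\item[(a)] $L^{O(1)}\big(k\log(en/k)+(\sigma/\epsilon)^2\log n\log2k\big)$ queries for the grid problem;
\item[(b)] $L^{O(1)}(1+\sigma/\gamma)^2\,k\log(en/k)$ queries for the real problem.
\end{enumerate}
Their running time is polynomial in $n$, $L$ and the number of queries.
\end{thm}

We need two lemmas. The first collects standard facts from compressed sensing.

\begin{lem}[Sketching]\label{lem:sketch}
Fix a finite set $\mathcal W\subset\R^n$. Let $\Phi\in\R^{m\times n}$ have independent $\N(0,1/m)$ entries, where $m$ is at least a large constant times $m_s+\log(|\mathcal W|/\delta)$. With probability at least $1-\delta$, the following hold for all $w\in\mathcal W$.
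\begin{enumerate}
\item[(i)] $\frac12\|w-b\|\le\|\Phi(w-b)\|\le2\|w-b\|$ for every $s$-sparse $b$.
\item[(ii)] Whenever $\|v-\Phi w\|\le\zeta$, we have $\|\Dec(v,\zeta)-w\|\le C_0(\tau_s(w)+\zeta)$.
\end{enumerate}
Here $\Dec$ is a polynomial-time decoder with $s$-sparse output and $C_0\ge1$ is an absolute constant.
\end{lem}

\begin{proof}
On a fixed subspace of dimension $d$, the matrix $\Phi$ preserves squared norms within a factor $1\pm0.1$, except with probability $e^{O(d)-\Omega(m)}$ \cite{bddw}. Take a union bound over the subspaces spanned by one $w\in\mathcal W$ and $\min(4s,n)$ coordinate vectors. This gives (i), and the restricted isometry property of order $4s$ with constant $0.1$. Under that property, the $j$th iterate of CoSaMP on input $v$ is $s$-sparse and lies within $2^{-j}\|b\|+15\|v-\Phi b\|$ of any $s$-sparse $b$ \cite[Theorem~4.1]{nt}. For $b=w_{(s)}$ we have $\|v-\Phi b\|\le\zeta+2\tau_s(w)$ and $\|b\|\le2\|v\|+2\|v-\Phi b\|$. So $j=\lceil\log_2(2+\|v\|/\zeta)\rceil$ iterations give (ii).
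\end{proof}

The query $\Phi^\top g$ acts as the query $g\in\R^m$ on the \emph{sketches} $\theta^\ell=\Phi\beta^\ell$. If $g\sim\N(0,I_m)$, then $\Phi^\top g$ is isotropic. Moreover, for a unit vector $u$, the quantity $\|\Phi u\|^2$ is an average of squared standard Gaussians. Jensen's inequality therefore gives, for $p\ge2$,
\begin{equation}\label{eq:tails}
\E|\ip{\Phi^\top g}{u}|^p=\E|g_1|^p\cdot\E\|\Phi u\|^p\le(\E|g_1|^p)^2\le p^p .
\end{equation}

The second lemma recovers the sketches up to the noise level. It is proved in Appendix~\ref{app:coarse}.

\begin{lem}[Coarse recovery]\label{lem:coarse}
Let the unknown vectors be any $\theta^1,\dots,\theta^L\in\R^m$. Algorithm~\ref{alg:coarse} makes $L^{O(1)}(m+\log(1/\delta))$ non-adaptive queries, each distributed as $\N(0,I_m)$, and runs in time polynomial in $m$, $L$ and $1/\delta$. With probability at least $1-\delta$, its outputs can be labeled so that $\|\hat\theta^\ell-\theta^\ell\|\le L^{O(1)}\sigma$ for all $\ell$.
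\end{lem}

\begin{algorithm}[tb]
\caption{\texttt{Coarse Recovery} (in units where $\sigma=1$)\label{alg:coarse}}
\begin{algorithmic}[1]
\REQUIRE $Q=5000L$, $T=Q^2$, $G=\lceil50\log(4L/\delta)/\log Q\rceil$, and a sufficiently large $M=O(m+\log(1/\delta))$ divisible by $G$.
\STATE Draw \emph{anchors} $h_1,\dots,h_G$ and the rows $a_1,\dots,a_M$ of a matrix $A$ independently from $\N(0,I_m)$. Assign $M/G$ rows to each anchor, and let $g(t)$ be the anchor of row $t$.
\STATE Query each of the vectors $h_g$, $a_t$ and $(h_{g(t)}+a_t)/\sqrt2$ exactly $T$ times.
\FOR{every way to choose one response $u_g$ to each anchor $h_g$}
\STATE For each $t$, let $v_t$ be a response to $a_t$ such that $|u_{g(t)}+v_t-\sqrt2\,w|\le4Q$ for some response $w$ to $(h_{g(t)}+a_t)/\sqrt2$. If there is none, let $v_t=0$.
\STATE Add a minimizer $c$ of $\|Ac-v\|_1$ to a list $\mathcal C$.
\ENDFOR
\STATE With $O(L^2\log(L/\delta))$ further Gaussian queries, reduce $\mathcal C$ to $L$ vectors as in Appendix~\ref{app:coarse}.
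\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:snr}]
Let $B$ be a positive integer. Replace each query $x$ by a block of $B$ queries, one of which, in a uniformly random position, is $\sqrt B\,x$, while the others are zero. Isotropy is preserved, and the effective noise level drops to $\sigma/\sqrt B$. Combining this with the two lemmas gives a procedure $\mathrm{Sense}(s,\zeta)$. It draws a fresh $\Phi$ for sparsity $s$ and returns estimates with $\|\hat\theta^\ell-\Phi\beta^\ell\|\le\zeta$, in an unknown order, using
\[
L^{O(1)}(1+\sigma^2/\zeta^2)\,m_s
\]
queries. We will make $O(\log2k)$ calls, each with $|\mathcal W|=O(L^2\log2k)$. We take $\delta$ to be a small constant times $n^{-2}$, so that all calls succeed with probability at least $1-1/n$.

For (b), call $\mathrm{Sense}(k,\gamma/C_0)$ with $\mathcal W=\{\beta^1,\dots,\beta^L\}$ and apply $\Dec$ to each estimate.

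For (a), rescale so that $\epsilon=1$. We keep a growing list $\mathcal E\subset\Z^n$ and write $e_\ell$ for the distance from $\beta^\ell$ to $\mathcal E$. At first $\mathcal E$ consists of the rounded outputs of (b) with $\gamma=\sqrt k$, so $e_\ell\le2C_0\tau_k(\beta^\ell)+2\sqrt k$. If $\tau_k(\beta^\ell)\ge\sqrt k$, then already $e_\ell=O(\tau_k(\beta^\ell))$. Otherwise $e_\ell^2\le s_0$ for a fixed power of two $s_0=O(k)$, and we will reduce $e_\ell$ to zero.

For $s=s_0,s_0/2,\dots,1$, call $\mathrm{Sense}(25s,\zeta)$ with $\zeta=\sqrt s/(4C_0)$. The set $\mathcal W=\{\beta^\ell-c:\ell\in[L],c\in\mathcal E\}$ is independent of the new $\Phi$. For each estimate $\hat\theta^\ell$, find the $c\in\mathcal E$ that minimizes $\|\hat\theta^\ell-\Phi c\|$. By Lemma~\ref{lem:sketch}(i) with $b=0$,
\begin{equation}\label{eq:nearest}
\|\beta^\ell-c\|\le2\big(\|\hat\theta^\ell-\Phi c\|+\zeta\big)\le4e_\ell+4\zeta .
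\end{equation}
At the end of the round, add the $L$ vectors $c+\rnd(\Dec(\hat\theta^\ell-\Phi c,\zeta))$ to $\mathcal E$. Suppose that $e_\ell^2\le s$ before the round. Then $\beta^\ell-c$ is an integer vector of norm at most $5\sqrt s$, so it is $25s$-sparse. By Lemma~\ref{lem:sketch}(ii), the new vector is within $2C_0\zeta=\sqrt s/2$ of $\beta^\ell$. Hence the hypothesis passes to the next round, and $e_\ell=0$ after the last one.

Finally, call $\mathrm{Sense}(1,1/5)$ and output the minimizing $c\in\mathcal E$ for each estimate. By \eqref{eq:nearest} the error is at most $4e_\ell+4/5$. If $e_\ell=0$, the error is less than $1$ and so it is zero. Otherwise $e_\ell\ge1$, and the error is at most $5e_\ell=O(\tau_k(\beta^\ell))$.

Up to factors $L^{O(1)}$, the first call costs $m_k+\sigma^2\log n$, round $s$ costs $m_s+\sigma^2\log n$, and the last call costs no more than round $1$. The numbers $m_s$ sum to $O(m_k)$, which gives the stated total. No query depends on a response.
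\end{proof}

The next theorem shows that these bounds are nearly optimal. It is essentially the known lower bound for one vector, and we prove it in Appendix~\ref{app:lb} for completeness.

\begin{thm}\label{thm:snrlb}
Let $n\ge1024k$. A non-adaptive $2$-bounded scheme that achieves \eqref{eq:goal} with probability at least $7/8$ needs $\Omega(k\log(en/k)+(\sigma/\epsilon)^2\log n)$ queries for the grid problem and $\Omega((1+\sigma/\gamma)^2k\log(en/k))$ queries for the real problem. These implied constants depend only on $K$ and $C$.
\end{thm}

\section{Light-Tailed Queries and Sparse Approximation}\label{sec:light}

From now on $L$ is a constant, and implied constants may depend on it. The constant $C$ in \eqref{eq:goal} remains absolute. Our main result is the following.

\begin{thm}\label{thm:main}
There are non-adaptive schemes with isotropic, light-tailed queries that achieve \eqref{eq:goal} with probability at least $1-\delta$ and use
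\begin{enumerate}
\item[(a)] $O\Big(k\log\frac{en}{k}+\big(1+\frac\sigma\epsilon\big)^4\log n+\big(1+\frac\sigma\epsilon\big)^{2\rho_L}\log\frac1\delta\Big)$ queries for the grid problem;
\item[(b)] $O\Big(\big(1+\frac\sigma\gamma\big)^4k\log\frac{en}{k}+\big(1+\frac\sigma\gamma\big)^{2L}\log\frac1\delta\Big)$ queries for the real problem.
\end{enumerate}
Their running time is polynomial in $n$, $1/\delta$ and the number of queries.
\end{thm}

When $\rho_L$ is not known, the scheme in (a) can be run with $L$ in its place. Both bounds are tight, as we prove in Appendix~\ref{app:lb}.

\begin{thm}\label{thm:lb}
Let $n\ge1024k$. Every non-adaptive light-tailed scheme that achieves \eqref{eq:goal} with probability at least $1-\delta$ on all instances needs the number of queries in Theorem~\ref{thm:main}, up to a factor depending only on $L$, $K$ and $C$. For the grid problem, this remains true if only the $\ell_1/\ell_1$ guarantee is required.
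\end{thm}

We rescale so that $\sigma=1$. Every query below is distributed either as $\N(0,I_n)$ or as $\Phi^\top g$ with $g\sim\N(0,I_m)$, so the schemes are light-tailed by \eqref{eq:tails}. Each step has its own independent batch of queries, drawn in advance, and is run with failure probability $\delta/(10L)$.

\subsection{Clusters and their moments}

\paragraph{The Clustering Step.}
Draw $\Phi$ as in Lemma~\ref{lem:sketch}, with $s=k$, $\mathcal W=\{\beta^1,\dots,\beta^L\}$ and $L< m=O(m_k+\log(1/\delta))$. With $O(m)$ queries, Lemma~\ref{lem:coarse} gives estimates $\hat\theta^\ell$ within a constant distance $R_0\ge1$ of the sketches $\theta^\ell=\Phi\beta^\ell$.

Put $C_1=4C_0$ and $\kappa=100C_1$. There are fewer than $L^2$ distances between the estimates. So for some $R\in\{R_0\kappa^j:0\le j<L^2\}$, none of them lies in $(R,\kappa R]$. Being within distance $R$ is then an equivalence relation on the estimates, and we call its classes \emph{clusters}. We have $R=O(1)$. If $I\subseteq[L]$ indexes a cluster and $\hat\theta$ is any estimate in it, then
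\begin{equation}\label{eq:gap}
\|\theta^\ell-\hat\theta\|\le2R\quad(\ell\in I),\qquad\qquad\|\theta^\ell-\hat\theta\|\ge99C_1R\quad(\ell\notin I).
\end{equation}
The size $|I|$ is known. We treat each cluster separately.

\paragraph{The Filtering Step.}
The next lemma, proved in Appendix~\ref{app:filter}, estimates the moments of a cluster as accurately as if the other vectors were absent.

\begin{lem}[Moments of a cluster]\label{lem:filter}
Let $R'\ge1$ be a constant, let $c\in\R^d$ be given, and let the unknown vectors be $c+z_1,\dots,c+z_L$. Suppose that $\|z_\ell\|\le R'$ for $\ell$ in a nonempty set $I$, and that $\|z_\ell\|\ge2R'$ for $\ell\notin I$. Let $0<\zeta\le1$. From independent $\N(0,I_d)$ queries, each of the following can be estimated to within $\zeta$, in polynomial time and with probability at least $1-\delta$.
\begin{enumerate}
\item[(i)] The moment $\sum_{\ell\in I}\prod_j\ip{z_\ell}{v_j}^{\alpha_j}$, for given orthonormal vectors $v_j$ and nonnegative integers $\alpha_j$ with sum at most $L$. This takes $O(\zeta^{-2}\log(1/\delta))$ queries.
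\item[(ii)] The vector $\sum_{\ell\in I}z_\ell$ and the matrix $\Sigma=\sum_{\ell\in I}z_\ell z_\ell^\top$, in norm. This takes $O(\zeta^{-2}(d+\log(1/\delta)))$ queries.
\end{enumerate}
\end{lem}

We also use a classical fact. Its first assertion follows from Newton's identities, and its second is Ostrowski's theorem on the perturbation of roots \cite[Appendix~A]{ostrowski}.

\begin{lem}\label{lem:roots}
Let $P$ and $\hat P$ be monic polynomials of degree $s\le L$, and let the roots of $P$ be $O(1)$. Suppose the first $s$ power sums of their roots differ by at most $\zeta=O(1)$. Then their coefficients differ by $O(\zeta)$, and their roots can be paired so that paired roots differ by $O(\zeta^{1/s})$.
\end{lem}

\subsection{Vectors on a grid}

Algorithm~\ref{alg:grid} rests on a dichotomy. Either the tails of the vectors in a cluster are large, and the coarse estimate already satisfies \eqref{eq:goal}, or the vectors can be recovered exactly.

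\begin{algorithm}[tb]
\caption{\texttt{Grid Recovery} (in units where $\sigma=1$)\label{alg:grid}}
\begin{algorithmic}[1]
\STATE Run Algorithm~\ref{alg:coarse} on the sketches and form the clusters.
\FOR{each cluster $I$, with an estimate $\hat\theta$ in it}
\STATE Set $c=\rnd(\Dec(\hat\theta,2R))$.
\IF{$\|\Phi c-\hat\theta\|>6C_1R$}
\STATE Output $|I|$ copies of $c$.
\ELSE
\STATE With $z_\ell=\beta^\ell-c$, find $\Sigma=\sum_{\ell\in I}z_\ell z_\ell^\top$ exactly, by Lemma~\ref{lem:filter}(i) and rounding.
\STATE Choose at most $L$ coordinates that determine the vectors in the range of $\Sigma$.
\STATE Find exactly the moments of degree at most $\rho_L$ in these coordinates.
\STATE Solve for the multiset $\{z_\ell:\ell\in I\}$ and output the vectors $c+z_\ell$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Fix a cluster. The vector $c$ is $k$-sparse and lies in $\epsilon\Z^n$. Put $z_\ell=\beta^\ell-c$ for all $\ell\in[L]$. By Lemma~\ref{lem:sketch}(ii) and \eqref{eq:gap},
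\begin{equation}\label{eq:center}
\|z_\ell\|\le C_1\tau_k(\beta^\ell)+C_1R\qquad(\ell\in I).
\end{equation}

Suppose first that $\|\Phi c-\hat\theta\|>6C_1R$. For $\ell\in I$, Lemma~\ref{lem:sketch}(i) gives $2\|z_\ell\|\ge\|\Phi z_\ell\|>4C_1R$. So the last term of \eqref{eq:center} is less than $\|z_\ell\|/2$, and $\|z_\ell\|\le2C_1\tau_k(\beta^\ell)$, as required.

Suppose now that $\|\Phi c-\hat\theta\|\le6C_1R$. Lemma~\ref{lem:sketch}(i) and \eqref{eq:gap} give $\|z_\ell\|\le16C_1R$ for $\ell\in I$, and $\|z_\ell\|\ge\frac12(99-6)C_1R\ge32C_1R$ for $\ell\notin I$. Hence Lemma~\ref{lem:filter} applies in $\R^n$ with $R'=16C_1R$.

The entries of $\Sigma$ lie in $\epsilon^2\Z$. Estimate each of them by Lemma~\ref{lem:filter}(i) with $\zeta=\min(1,\epsilon)^2/3$, all from the same batch, and round. By a union bound over the $n^2$ entries, $O((1+1/\epsilon)^4\log(n/\delta))$ queries determine $\Sigma$ exactly. Its range is $V=\mathrm{span}\{z_\ell:\ell\in I\}$. By Gaussian elimination, find a set $J$ of $\dim V\le L$ coordinates such that restriction to $J$ is injective on $V$. It remains to find the multiset of restrictions $z_\ell|_J$, $\ell\in I$.

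This multiset has $O(1)$ moments of degree at most $\rho_L$, and those of degree $r$ lie in $\epsilon^r\Z$. Lemma~\ref{lem:filter}(i) with $\zeta=\min(1,\epsilon)^{\rho_L}/3$ determines them exactly from $O((1+1/\epsilon)^{2\rho_L}\log(1/\delta))$ queries.

No other multiset of $|I|$ points in $\epsilon\Z^J$ has the same moments. If there were one, we could choose a linear form with integer coefficients that is injective on the union of the two multisets. Dividing its values by $\epsilon$ and appending $L-|I|$ zeros would give two different multisets of $L$ integers with the same first $\rho_L$ power sums, contrary to the definition of $\rho_L$. Since the points have norm $O(1)$, a search through $(1+1/\epsilon)^{O(1)}$ candidates, up to a constant factor, finds the multiset. So every $\beta^\ell$ with $\ell\in I$ is recovered exactly. Adding up the queries and using $\rho_L\ge2$ gives the bound.
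\end{proof}

\subsection{Arbitrary real vectors}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
We may assume $\gamma\le1$. It suffices to estimate the sketches to within $O(\gamma)$, since we can then shrink $\gamma$ by a constant factor and apply Lemma~\ref{lem:sketch}(ii). Fix a cluster and put $z_\ell=\theta^\ell-\hat\theta$. By \eqref{eq:gap}, Lemma~\ref{lem:filter} applies in $\R^m$ with $c=\hat\theta$ and $R'=2R$.

With $O(\gamma^{-4}m)$ queries, find a symmetric $\hat\Sigma$ with $\|\hat\Sigma-\Sigma\|\le\gamma^2$. Let $V$ be the span of its top $L$ eigenvectors, and let $\Pi$ be the orthogonal projection onto $V$. As $\Sigma$ has rank at most $L$, Weyl's inequality shows that the other eigenvalues of $\hat\Sigma$ are at most $\gamma^2$. So $\sum_{\ell\in I}\ip{z_\ell}{v}^2\le2\gamma^2$ for every unit $v\perp V$, and therefore
\[
\|z_\ell-\Pi z_\ell\|\le\sqrt2\,\gamma\qquad(\ell\in I).
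\]

With $O(\gamma^{-2L}\log(1/\delta))$ new queries, estimate to within $\gamma^L$ all moments of degree at most $L$ in an orthonormal basis of $V$. Take a $\gamma^L$-net, of size $O(\gamma^{-L^2})$, of the ball of radius $2R$ in $V$. Among multisets of $|I|$ net points, choose $\{\hat z_\ell\}$ to minimize the largest discrepancy from the estimated moments. Moving each $\Pi z_\ell$ to the net gives a candidate with discrepancy $O(\gamma^L)$. Hence the moments of $\{\hat z_\ell\}$ and $\{\Pi z_\ell\}$ differ by $O(\gamma^L)$.

For a fixed nonzero $w\in V$, a uniformly random unit vector $v\in V$ satisfies $|\ip vw|<L^{-3}\|w\|$ with probability at most $L^{-5/2}$. So there is a unit $v\in V$ with
\[
|\ip{v}{\hat z_i-\Pi z_j}|\ge L^{-3}\|\hat z_i-\Pi z_j\|\qquad\text{for all }i,j\in I.
\]
The first $|I|$ power sums of the numbers $\ip v{\hat z_\ell}$ and of the numbers $\ip v{\Pi z_\ell}$ differ by $O(\gamma^L)$. By Lemma~\ref{lem:roots} these numbers can be paired with error $O(\gamma)$. By the choice of $v$, the same pairing has $\|\hat z_\ell-\Pi z_\ell\|=O(\gamma)$. Thus $\hat\theta+\hat z_\ell$ is within $O(\gamma)$ of $\theta^\ell$.
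\end{proof}

\begin{rmk}[Two separated vectors]\label{rmk:two}
Let $L=2$ and suppose it is known that $\|\beta^1-\beta^2\|\ge\Delta$. Then
\[
O\big((1+\sigma/\gamma)^2(1+\sigma/\Delta)^2(k\log(en/k)+\log(1/\delta))\big)
\]
light-tailed queries suffice. For $\delta=1/n$ and every $\Delta>2\gamma$, this improves \eqref{eq:mp} by a factor $\Omega(\log k)$. To prove it, take $\sigma=1$ and use Lemma~\ref{lem:filter}(ii) with $\zeta$ a small multiple of $\min(1,\gamma)\min(1,\Delta)$. A cluster of size one is then recovered directly. For a cluster of size two, put $\bar z=(z_1+z_2)/2$ and $w=(z_1-z_2)/2$. Both $\bar z$ and $ww^\top=\Sigma/2-\bar z\bar z^\top$ are known to within $O(\zeta)$, so the top eigenpair gives $\pm w$ to within $O(\zeta/\|w\|)$. Including $\beta^1-\beta^2$ in $\mathcal W$ ensures $\|w\|\ge\Delta/4$.
\end{rmk}

\appendix

\section{Proof of Theorems \ref{thm:snrlb} and \ref{thm:lb}}\label{app:lb}

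For $a\in\R^L$ let $P_a=\frac1L\sum_\ell\N(a_\ell,1)$. Let $H_j$ be the Hermite polynomials, defined by $e^{ty-t^2/2}=\sum_jH_j(y)t^j/j!$. The following moment-matching bound is standard; compare \cite{wy}.

\begin{lem}\label{lem:kl}
Suppose $a,b\in\R^L$ have the same power sums of orders $1,\dots,r-1$, where $r\ge1$. Then $\KL(P_{ta}\|P_{tb})\le C_{a,b}\,t^{2r}$ for all real $t$, where $C_{a,b}$ depends only on $a$ and $b$.
\end{lem}

\begin{proof}
Convexity gives the bound $t^2\|a-b\|^2/(2L)$, which suffices for $|t|\ge1$. Let $|t|\le1$. After a common translation we may assume $\sum_\ell b_\ell=0$. Let $A$ bound all $|a_\ell|$ and $|b_\ell|$, and let $\phi$ be the standard normal density. By Jensen's inequality, the density of $P_{tb}$ is at least $e^{-A^2/2}\phi$. The difference of the two densities is $\phi\sum_{j\ge r}d_jt^jH_j/j!$, where $d_j=\frac1L\sum_\ell(a_\ell^j-b_\ell^j)$ and $|d_j|\le2A^j$. By orthogonality,
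\[
\KL(P_{ta}\|P_{tb})\le\chi^2(P_{ta}\|P_{tb})\le e^{A^2/2}\sum_{j\ge r}\frac{d_j^2t^{2j}}{j!}\le4e^{3A^2/2}t^{2r}.\qedhere
\]
\end{proof}

Consider a non-adaptive $2r$-bounded scheme with $N$ queries. For a unit vector $u$ and a scale $\lambda>0$, let $\mathbb P_{a,u}$ be the law of its queries and responses when $\beta^\ell=\lambda a_\ell u$. For $a,b$ as in Lemma~\ref{lem:kl}, conditioning on the queries and using \eqref{eq:bounded} gives
\begin{equation}\label{eq:kl}
\KL(\mathbb P_{a,u}\|\mathbb P_{b,u})\le C_{a,b}\,N(K\lambda/\sigma)^{2r}.
\end{equation}
A light-tailed scheme satisfies this for every $r\le L$. We take $\lambda=\epsilon$ in the grid problem and $\lambda=3\gamma$ in the real problem.

There is a family $\mathcal S$ of at least $(n/4k)^{k/2}$ subsets of $[n]$, each of size $k$, any two of which share fewer than $k/2$ elements \cite[Lemma~10.12]{fr}. Since $n\ge1024k$, we have $|\mathcal S|\ge16$ and $\log|\mathcal S|=\Omega(m_k)$. We use Fano's inequality in the following form: identifying a uniform element of a set of size $F\ge16$ with probability $7/8$ requires mutual information at least $\frac12\log F$.

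\paragraph{Many directions.}
In the grid problem let $\mathcal U$ be the standard basis. In the real problem let $\mathcal U=\{\mathbf 1_S/\sqrt k:S\in\mathcal S\}$. Let $b=0$ and let $a$ be a nonzero integer vector. Each $u\in\mathcal U$ is at distance at least $\sqrt3/2$ from the line through any other, and the instances are $k$-sparse. So no output is correct for two different $u$. By Fano's inequality and \eqref{eq:kl}, $N=\Omega((\sigma/\lambda)^{2r}\log|\mathcal U|)$.

For Theorem~\ref{thm:snrlb}, take $a=(1,\dots,1)$ and $r=1$, for which $C_{a,b}=1/2$ works. This gives the terms $(\sigma/\epsilon)^2\log n$ and $(\sigma/\gamma)^2m_k$. For Theorem~\ref{thm:lb}, take $a_\ell=2\ell-L-1$ and $r=2$. This gives the terms $(\sigma/\epsilon)^4\log n$ and $(\sigma/\gamma)^4m_k$.

\paragraph{One direction.}
Let $u$ be the first basis vector. In the grid problem, by the minimality of $\rho_L$, there are different integer multisets $a,b$ that satisfy Lemma~\ref{lem:kl} with $r=\rho_L$. In the real problem, start from the roots of $\prod_{\ell=1}^L(z-\ell)$ and of $\prod_{\ell=1}^L(z-\ell)-\xi$, where $\xi>0$ is small enough for all roots to be real. By Newton's identities they satisfy Lemma~\ref{lem:kl} with $r=L$. Scale both by a constant so that every pairing of $a$ with $b$ has a pair at distance at least $1$.

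In either problem, no output is correct for both instances. The Bretagnolle--Huber inequality gives $2\delta\ge\frac12\exp(-\KL(\mathbb P_{a,u}\|\mathbb P_{b,u}))$. With \eqref{eq:kl}, this gives $N=\Omega((\sigma/\lambda)^{2r}\log(1/\delta))$.

Next compare the instances $(0,\dots,0,\lambda u)$ and $(0,\dots,0,-\lambda u)$. With probability at least $2^{-N}$ the last vector is never used, and then the two runs can be coupled to be identical. Hence $2\delta\ge2^{-N}$ and $N=\Omega(\log(1/\delta))$.

\paragraph{The cost of sparsity.}
It remains to show that $N=\Omega(m_k)$ for every $2$-bounded scheme. We adapt the superposition argument of Do Ba et al.~\cite{dipw}. This is the only place where we use vectors that are not sparse or that have norm much larger than $\lambda$. Let the guarantee be in the $\ell_q$ norm, $q\in\{1,2\}$, and fix an integer $D>4C+6$. Draw $S_1,\dots,S_J$ independently and uniformly from $\mathcal S$, and put
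\[
w_j=\lambda\sum_{i\le j}D^i\,\mathbf 1_{S_i}.
\]
Let all $L$ unknown vectors equal $w_J$. Write $X$ for the queries and internal randomness of the scheme, and $Y$ for the responses.

From $X$, $Y$ and $S_{j+1},\dots,S_J$ we can compute the responses for the instance $w_j$ and run the decoder on them. We have $\|w_{j-1}\|_q\le2\lambda D^{j-1}k^{1/q}$. So with probability at least $7/8$, the output is within $(2C+3)\lambda D^{j-1}k^{1/q}$ of $\lambda D^j\mathbf 1_{S_j}$. Different choices of $S_j$ put these points at least $\lambda D^jk^{1/q}$ apart, so the output identifies $S_j$. Fano's inequality, the chain rule and the capacity bound for the Gaussian channel now give
\[
\frac J2\log|\mathcal S|\le I(S_1,\dots,S_J;Y\mid X)\le\frac N2\log\Big(1+\frac{4K^2\lambda^2kD^{2J}}{\sigma^2}\Big).
\]
Letting $J\to\infty$ yields $N\ge\log|\mathcal S|/(2\log D)$. Since $m_k\ge\log n$, the bounds in this appendix together prove both theorems.\qed

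\section{Analysis of Algorithm \ref{alg:coarse} and Proof of Lemma \ref{lem:coarse}}\label{app:coarse}

Here $\sigma=1$ and all implied constants are absolute.

\paragraph{The Alignment Step.}
Fix $\ell$. Consider the pass of the loop in which each $u_g$ is the first response to $h_g$ that came from $\theta^\ell$, or simply the first response if none did. Fix a row $a=a_t$ with anchor $h$. Call the row \emph{good} if the following four conditions hold.
\begin{enumerate}
\item Each of the batches for $h$, $a$ and $(h+a)/\sqrt2$ contains a response from $\theta^\ell$.
\item All $3T$ noise values in these batches have magnitude at most $Q$.
\item $|\ip a{\theta^i-\theta^\ell}|\le Q^5$ for every $i$ with $\|\theta^i-\theta^\ell\|\le Q^4$.
\item $|\ip h{\theta^\ell-\theta^j}+\ip a{\theta^i-\theta^j}|>8Q$ for every $j$ and every $i$ with $\|\theta^i-\theta^\ell\|>Q^4$.
\end{enumerate}
The first three fail with total probability at most $3e^{-Q}+(6Q^2+2L)e^{-Q^2/2}$. The Gaussian variable in the fourth has variance $\|\theta^\ell-\theta^j\|^2+\|\theta^i-\theta^j\|^2\ge Q^8/2$, so that condition fails with probability at most $10L^2/Q^3$. Hence a row is good with probability at least $1-1/Q$.

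In a good row, the responses from $\theta^\ell$ pass the test in line 4, since $2+\sqrt2<4$. Suppose the responses $v_t$ and $w$ that are actually chosen come from $\theta^i$ and $\theta^j$. By the test and condition 2, the quantity in condition 4 is at most $8Q$. So $\|\theta^i-\theta^\ell\|\le Q^4$, and conditions 2 and 3 give
\begin{equation}\label{eq:goodrow}
|v_t-\ip{a_t}{\theta^\ell}|\le2Q^5 .
\end{equation}

Let $f_g\in[0,1]$ be the fraction of the rows of anchor $g$ that are not good. The $f_g$ are independent and have mean at most $1/Q$. By the Chernoff bound,
\[
\Pr\Big[\sum_gf_g\ge G/25\Big]\le(25e/Q)^{G/25}\le Q^{-G/50}\le\frac{\delta}{4L}.
\]
So with probability at least $1-\delta/4$, for every $\ell$, the bound \eqref{eq:goodrow} holds outside a set $S$ of at most $M/25$ rows.

\paragraph{The Decoding Step.}
With probability $1-e^{-\Omega(M)}\ge1-\delta/4$, for all $z\in\R^m$,
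\[
\|Az\|_2\le1.1\sqrt M\,\|z\|\qquad\text{and}\qquad\|Az\|_1\ge0.7M\|z\|.
\]
The first inequality is the usual bound on the norm of a Gaussian matrix. For the second, since $\sqrt{2/\pi}>0.75$, Gaussian concentration gives $\|Az\|_1\ge0.75M$ on a $\frac1{25}$-net of the unit sphere, and the first inequality extends this to the sphere. The first inequality also gives $\|(Az)_S\|_1\le0.22M\|z\|$.

Write $v=A\theta^\ell+e$, and let $\theta^\ell+z$ be the minimizer in line 5. From $\|Az-e\|_1\le\|e\|_1$ and the triangle inequality,
\[
0.26M\|z\|\le\|Az\|_1-2\|(Az)_S\|_1\le2\|e_{S^c}\|_1\le4MQ^5 .
\]
Thus every $\theta^\ell$ is within $r_0=16Q^5$ of a point of $\mathcal C$. The list has size at most $T^G\le Q^2(4L/\delta)^{100}$.

\paragraph{The Pruning Step.}
For a new query $x\sim\N(0,I_m)$ with response $y$,
\[
F(c):=\sum_\ell e^{-\|\theta^\ell-c\|^2/(2r_0^2)}=L\,e^{1/(2r_0^2)}\;\E\cos\frac{y-\ip xc}{r_0}.
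\]
By Hoeffding's inequality, $O(L^2\log(L/\delta))$ queries estimate $F$ to within $1/10$ on all of $\mathcal C$, with probability at least $1-\delta/4$. Discard the points whose estimate is below $1/2$. A point within $r_0$ of some $\theta^\ell$ survives, since $e^{-1/2}>0.6$. A survivor has $F(c)\ge0.4$, so it is within $r_0\sqrt{2\log(2.5L)}\le Lr_0$ of some $\theta^\ell$.

Let $\mathcal C'$ be a maximal set of survivors at pairwise distances greater than $2Lr_0$. Then $|\mathcal C'|\le L$, and each $\theta^\ell$ is within $r_1=3Lr_0$ of some $c(\ell)\in\mathcal C'$. Join two points of $\mathcal C'$ if their distance is at most $100L^2r_1$. For each connected component of this graph, we now count the indices $\ell$ with $c(\ell)$ in it.

Assign each new sample $(x,y)$ to the $c\in\mathcal C'$ that minimizes $|y-\ip xc|$. Suppose the sample comes from $\theta^\ell$, and let $c'$ lie outside the component of $c(\ell)$. The residuals $Z$ at $c(\ell)$ and $Z'$ at $c'$ are centered and jointly Gaussian. The standard deviation of $Z$ is at most $2r_1$ and that of $Z'$ is at least $50L^2r_1$, so their ratio $\nu$ is at most $1/(25L^2)$. Write $Z=\omega Z'+Z''$, with $Z''$ independent of $Z'$ and $|\omega|\le\nu\le1/2$. Bounding the density of $Z'$ gives
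\[
\Pr[\,|Z'|\le|Z|\,]\le\Pr[\,|Z'|\le2|Z''|\,]\le2\nu .
\]
So a sample is assigned to a wrong component with probability at most $2/(25L)$. With $O(L^2\log(L/\delta))$ samples and probability at least $1-\delta/4$, the frequency of every component is within $1/(4L)$ of its mean. Multiplying the frequencies by $L$ and rounding then gives the exact counts.

Output one point from each component, repeated according to its count. Every $\theta^\ell$ is then matched to an output within $100L^3r_1+r_1=L^{O(1)}$. The number of queries is $T(G+2M)+O(L^2\log(L/\delta))$.\qed

\section{Proof of Lemma \ref{lem:filter}}\label{app:filter}

Implied constants here depend only on $L$ and $R'$. It suffices to obtain error $O(\zeta)$ for all $\zeta$ below a small constant. For a sample $(x,y)$ put $w=y-\ip xc$, and define
\[
u_\ell=e^{-\|z_\ell\|^2},\qquad t_j=\sqrt{2j},\qquad H_\alpha(x)=\prod_iH_{\alpha_i}(\ip x{v_i}),\qquad z^\alpha=\prod_i\ip z{v_i}^{\alpha_i},\qquad r=\sum_i\alpha_i .
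\]
A standard Gaussian $g$ satisfies $\E[H_a(g)e^{\mathrm isg}]=(\mathrm is)^ae^{-s^2/2}$. Apply this along each $v_i$, and integrate out the other directions and the noise. For every $j\ge1$ we get
\begin{equation}\label{eq:fourier}
\E\big[e^{\mathrm it_jw}H_\alpha(x)\big]=\frac{e^{-j}(\mathrm it_j)^r}{L}\sum_{\ell=1}^Lu_\ell^j\,z_\ell^\alpha .
\end{equation}
We will combine these identities for different $j$ so as to remove the weights $u_\ell^j$.

\paragraph{Constructing the filter.}
By \eqref{eq:fourier} with $\alpha=0$ and Hoeffding's inequality, $O(\zeta^{-2}\log(1/\delta))$ queries estimate the power sums $\sum_\ell u_\ell^j$, $j\in[L]$, to within $\zeta$, with probability at least $1-\delta/2$. Let $\hat P$ be the real monic polynomial of degree $L$ whose roots have the estimated power sums. By Lemma~\ref{lem:roots}, its coefficients are within $O(\zeta)$ of those of $\prod_\ell(s-u_\ell)$. Hence
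\begin{equation}\label{eq:small}
|\hat P(u_\ell)|=O(\zeta)\qquad\text{for all }\ell .
\end{equation}

Put $\mu=e^{-R'^2}$. Then $u_\ell\ge\mu$ for $\ell\in I$, and $u_\ell\le\mu^4\le\mu/20$ for $\ell\notin I$. For small $\zeta$, Lemma~\ref{lem:roots} lets us label the possibly complex roots of $\hat P$ so that $|\hat u_\ell-u_\ell|\le\mu/10$. The roots with $\ell\in I$ are then exactly those of modulus greater than $\mu/2$. So we can compute
\[
P_{\rm in}(s)=\prod_{\ell\in I}(s-\hat u_\ell),\qquad P_{\rm out}(s)=\prod_{\ell\notin I}(s-\hat u_\ell),\qquad W(s)=s\,P_{\rm out}(s),
\]
and the \emph{filter}
\[
q(s)=1-\prod_{\ell\in I}\Big(1-\frac{W(s)}{W(\hat u_\ell)}\Big).
\]
Both sets of roots are closed under conjugation, so $q$ is real. It has degree at most $L^2$, and $q(0)=0$. Its coefficients are $O(1)$, because $|W(\hat u_\ell)|\ge(\mu/2)^L$ for $\ell\in I$.

Let $i\in I$. Then $|P_{\rm out}(u_i)|\ge(\mu/2)^L$, so \eqref{eq:small} gives $|P_{\rm in}(u_i)|=O(\zeta)$. Since $W$ is $O(1)$-Lipschitz on the disc of radius $2$,
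\[
|1-q(u_i)|=\prod_{\ell\in I}\frac{|W(\hat u_\ell)-W(u_i)|}{|W(\hat u_\ell)|}=O(|P_{\rm in}(u_i)|)=O(\zeta).
\]
Now let $i\notin I$. Then $|P_{\rm in}(u_i)|\ge(\mu/2)^L$, so \eqref{eq:small} gives $|P_{\rm out}(u_i)|=O(\zeta)$. Expanding the product that defines $q$,
\[
|q(u_i)|=O(|W(u_i)|)=O(\zeta u_i).
\]
For $r\le L$ we have $u_i\|z_i\|^r=O(1)$, however large $z_i$ is. Therefore
\begin{equation}\label{eq:bias}
\sum_{\ell=1}^L\big|q(u_\ell)-\mathbf 1[\ell\in I]\big|\,\|z_\ell\|^r=O(\zeta)\qquad(0\le r\le L).
\end{equation}

\paragraph{Estimating the moments.}
Write $q(s)=\sum_{j\ge1}q_js^j$ and set
\[
f_r(w)=L\,\mathrm{Re}\sum_{j\ge1}q_j\,e^j\,(\mathrm it_j)^{-r}e^{\mathrm it_jw}.
\]
This function is bounded by $O(1)$. For a new sample, independent of $q$, identity \eqref{eq:fourier} gives
\[
\E[f_r(w)H_\alpha(x)]=\sum_{\ell=1}^Lq(u_\ell)\,z_\ell^\alpha .
\]
By \eqref{eq:bias}, this is within $O(\zeta)$ of $\sum_{\ell\in I}z_\ell^\alpha$. The variance is $O(1)$, since $\E H_\alpha(x)^2\le L!$. The median-of-means estimator on $O(\zeta^{-2}\log(1/\delta))$ samples now proves (i).

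For (ii), average $f_1(w)\,x$ and $f_2(w)(xx^\top-I_d)$ over $N$ new samples. By the identity above, their expectations are $\sum_\ell q(u_\ell)z_\ell$ and $\sum_\ell q(u_\ell)z_\ell z_\ell^\top$. By \eqref{eq:bias}, these are within $O(\zeta)$ of the targets in norm. For a fixed unit vector $v$, the variables $f_1(w)\ip xv$ and $f_2(w)(\ip xv^2-1)$ have sub-exponential norm $O(1)$. By Bernstein's inequality, their averages are within $\zeta$ of their means, except with probability $4e^{-\Omega(N\zeta^2)}$. The norm of a vector or of a symmetric matrix is at most twice the largest absolute value of the corresponding form on a $\frac14$-net of the unit sphere, and there is such a net with at most $9^d$ points. A union bound shows that $N=O(\zeta^{-2}(d+\log(1/\delta)))$ suffices.\qed

\begin{thebibliography}{99}\small

\bibitem{br} S.~Bahmani and J.~Romberg. Efficient compressive phase retrieval with constrained sensing vectors. In \emph{NeurIPS}, 2015.

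\bibitem{bddw} R.~Baraniuk, M.~Davenport, R.~DeVore and M.~Wakin. A simple proof of the restricted isometry property for random matrices. \emph{Constructive Approximation} 28, 2008.

\bibitem{borwein} P.~Borwein. \emph{Computational Excursions in Analysis and Number Theory}. Springer, 2002.

\bibitem{ct} E.~Cand\`es and T.~Tao. Decoding by linear programming. \emph{IEEE Trans. Inform. Theory} 51, 2005.

\bibitem{cqw} Y.~Cao, H.~Qi and H.~Wang. Learning mixtures of linear regressions in polynomial time. arXiv:2612.50967.

\bibitem{cls} S.~Chen, J.~Li and Z.~Song. Learning mixtures of linear regressions in subexponential time via Fourier moments. In \emph{STOC}, 2020.

\bibitem{cyc} Y.~Chen, X.~Yi and C.~Caramanis. A convex formulation for mixed regression with two components: minimax optimal rates. In \emph{COLT}, 2014.

\bibitem{dipw} K.~Do Ba, P.~Indyk, E.~Price and D.~Woodruff. Lower bounds for sparse recovery. In \emph{SODA}, 2010.

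\bibitem{dwyz} N.~Doss, Y.~Wu, P.~Yang and H.~Zhou. Optimal estimation of high-dimensional Gaussian location mixtures. \emph{Ann. Statist.} 51, 2023.

\bibitem{fr} S.~Foucart and H.~Rauhut. \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.

\bibitem{gmp} V.~Gandikota, A.~Mazumdar and S.~Pal. Support recovery of sparse signals from a mixture of linear measurements. In \emph{NeurIPS}, 2021. arXiv:2106.05951.

\bibitem{hmlm} S.~Hundrieser, T.~Manole, D.~Litskevich and A.~Munk. Local Poisson deconvolution for discrete signals. arXiv:2508.00824.

\bibitem{kmmp} A.~Krishnamurthy, A.~Mazumdar, A.~McGregor and S.~Pal. Sample complexity of learning mixtures of sparse linear regressions. In \emph{NeurIPS}, 2019. arXiv:1910.14106.

\bibitem{kmmp2} A.~Krishnamurthy, A.~Mazumdar, A.~McGregor and S.~Pal. Algebraic and analytic approaches for parameter learning in mixture models. In \emph{ALT}, 2020. arXiv:2001.06776.

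\bibitem{mp} A.~Mazumdar and S.~Pal. Recovery of sparse signals from a mixture of linear samples. In \emph{ICML}, 2020. arXiv:2006.16406.

\bibitem{nt} D.~Needell and J.~Tropp. CoSaMP: iterative signal recovery from incomplete and inaccurate samples. \emph{Appl. Comput. Harmon. Anal.} 26, 2009.

\bibitem{ostrowski} A.~Ostrowski. \emph{Solution of Equations in Euclidean and Banach Spaces}. Academic Press, 1973.

\bibitem{verdu} S.~Verd\'u. Spectral efficiency in the wideband regime. \emph{IEEE Trans. Inform. Theory} 48, 2002.

\bibitem{wy} Y.~Wu and P.~Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Ann. Statist.} 48, 2020.

\bibitem{yin} D.~Yin, R.~Pedarsani, Y.~Chen and K.~Ramchandran. Learning mixtures of sparse linear regressions using sparse graph codes. \emph{IEEE Trans. Inform. Theory} 65, 2019.

\end{thebibliography}

\end{document}
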